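# A Short Convergence Proof for the Restarted BFGS Method on Strictly Convex Quadratic Splines

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider the BFGS method on a strictly convex quadratic spline, with exact line searches and with the matrix set to the identity at the start and at every change of polyhedral piece. Thomas proved that the iterates converge linearly and that, for nondegenerate problems, they reach the minimizer after finitely many steps. We derive both conclusions from one dimension count and the elementary estimate for a steepest descent step. No bound on the eigenvalues, traces, or determinants of the BFGS matrices is needed. An example in two variables shows that nondegeneracy cannot be omitted from the second conclusion.

## 1. INTRODUCTION

### Background

Li and Swetits [9, 10] converted strictly convex quadratic programs with simple bounds into unconstrained problems whose objective is a quadratic spline. They applied Newton's method to the spline, and Li [8] applied a conjugate gradient method. Thomas [16] studied a BFGS method that restarts whenever the iterate changes polyhedral piece. His main result [16, Theorem 3.10] is linear convergence, together with finite termination for nondegenerate problems.

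Thomas bounds the eigenvalues of the BFGS matrices by a matrix domination argument. He then invokes Wolfe's theorem [17], a descent inequality from [10], a rate theorem and an error bound of Li [6, 7], and the termination of BFGS on quadratics.

A second route to linear convergence goes back to Powell [14] and Byrd and Nocedal [2]. It tracks the trace and determinant of the matrices and has recently produced explicit rates [3, 5, 15]. The shortest version known to us is that of Ding, Jin, Yang, and Zhou [3]. These analyses need no restarts and cover more general functions. For the present theorem, they would have to be applied across restarts and supplemented by a separate proof of termination.

Our observation is that the termination argument already gives the rate. The method cannot take $n$ consecutive steps in one piece without finding the minimizer. Thus, until it stops, at least one of any $n+1$ consecutive steps is a steepest descent step. That step reduces the error in the objective by a fixed factor, and the others do not increase it. The remaining steps therefore need no estimate at all.

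The ingredients are classical. Using occasional steepest descent steps to secure convergence is the "spacer step" principle described by Luenberger [11]. Lemma 3.1 is the quadratic termination argument of Fletcher and Powell [4] and Broyden [1], arranged as a chain of subspaces, and Lemma 3.2 is the gradient estimate of Polyak [13]. What we add is their use to replace the analysis in [16]. Both lemmas are proved below.

### Quadratic Splines

Throughout, $\|\cdot\|$ is the Euclidean norm and $\Phi:\mathbf R^n\to\mathbf R$ is a strictly convex quadratic spline. This means that $\Phi$ is differentiable and strictly convex, and is quadratic on each of finitely many closed convex polyhedra $W_1,\dots,W_r$ covering $\mathbf R^n$. As in [16], the pieces have nonempty interiors. This does not restrict $\Phi$, since the pieces with nonempty interior always cover $\mathbf R^n$.

Let $H_i$ be the Hessian on the interior of $W_i$. It is symmetric and, by strict convexity, positive definite. The gradient of a differentiable convex function is continuous, so

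$$\nabla\Phi(z)-\nabla\Phi(x)=H_i(z-x)\qquad\text{for all }x,z\in W_i. \tag{1.1}$$

Fix $0<m<L$ such that the eigenvalues of all the $H_i$ lie in $[m,L]$. Any segment splits into finitely many subsegments, each contained in one piece. Integrating along it gives

$$\frac m2\|z-x\|^2\le\Phi(z)-\Phi(x)-\nabla\Phi(x)^T(z-x)\le\frac L2\|z-x\|^2\qquad\text{for all }x,z. \tag{1.2}$$

In particular, $\Phi$ is coercive and has a unique minimizer $x^*$.

Each point $x$ is given a *label* $\xi(x)$ with $x\in W_{\xi(x)}$. Any fixed rule may be used on common boundaries. We call $x^*$ *nondegenerate* if $\xi$ is constant near $x^*$. This holds whenever $x^*$ belongs to only one piece.

### Simply Bound Quadratic Programs

The motivating problem is

$$\min\left\{\tfrac12x^TAx-b^Tx:\ \ell\le x\le u\right\}, \tag{1.3}$$

where $A$ is symmetric positive definite and $-\infty\le\ell_i<u_i\le\infty$. Choose $0<\alpha<1/\|A\|$ and put $E=I-\alpha A$ and $h=\alpha b$. The associated spline [8, 10] is

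$$\Phi(x)=\tfrac12x^T(E-E^2)x-x^TEh+\tfrac12\|(\ell-Ex-h)_+\|^2+\tfrac12\|(Ex+h-u)_+\|^2. \tag{1.4}$$

It is strictly convex because $E-E^2$ is positive definite. Its gradient is $E\big(x-(Ex+h)_\ell^u\big)$, where $(\cdot)_\ell^u$ is projection onto the feasible box. The label used in [16] records, for each $i$, whether $(Ex+h)_i$ is at most $\ell_i$, strictly between the bounds, or at least $u_i$.

A solution $\bar x$ of (1.3), with $w=A\bar x-b$, is called nondegenerate in [16] if each index satisfies one of

$$\bar x_i=\ell_i,\ w_i>0;\qquad \bar x_i=u_i,\ w_i<0;\qquad \ell_i<\bar x_i<u_i,\ w_i=0.$$

In that case $E\bar x+h=\bar x-\alpha w$ projects onto $\bar x$, so $\bar x=x^*$. Moreover, no component of $\bar x-\alpha w$ equals one of its bounds, so the label is constant near $x^*$. Our definition of nondegeneracy therefore covers that of [16].

### Example

Take the matrix and parameter from the example in [16], with different remaining data:

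$$A=\begin{bmatrix}4&2\\2&5\end{bmatrix},\quad \alpha=\frac18,\quad b=0,\quad \ell=\begin{bmatrix}0\\-\infty\end{bmatrix},\quad u=\begin{bmatrix}\infty\\\infty\end{bmatrix}. \tag{1.5}$$

The spline (1.4) has two pieces. Its gradient at $z$ is $H_+z$ when $2z_1\ge z_2$ and $H_-z$ when $2z_1\le z_2$, where

$$H_+=\frac1{64}\begin{bmatrix}12&-2\\-2&11\end{bmatrix},\qquad H_-=\frac1{64}\begin{bmatrix}28&-10\\-10&15\end{bmatrix}.$$

The minimizer $x^*=0$ lies on the common boundary and is degenerate. We return to this problem in Section 4.

## 2. ALGORITHM

Choose any $x_1$, set $B_1=I$, and write $g_k=\nabla\Phi(x_k)$. The algorithm of [16] stops if $g_k=0$, that is, if $x_k=x^*$. Otherwise it solves $B_ks_k=-g_k$, finds the minimizer $\lambda_k>0$ of $\lambda\mapsto\Phi(x_k+\lambda s_k)$, and sets

$$d_k=\lambda_ks_k,\qquad x_{k+1}=x_k+d_k,\qquad y_k=g_{k+1}-g_k.$$

If $\xi(x_{k+1})\ne\xi(x_k)$, it *restarts* with $B_{k+1}=I$. If the labels agree, it sets

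$$B_{k+1}=B_k-\frac{B_kd_kd_k^TB_k}{d_k^TB_kd_k}+\frac{y_ky_k^T}{y_k^Td_k}. \tag{2.1}$$

These steps are well defined. If $B_k$ is symmetric positive definite and $g_k\neq0$, then $g_k^Ts_k<0$. Strict convexity and coercivity give a unique $\lambda_k>0$, and

$$B_kd_k=-\lambda_kg_k,\qquad g_k^Td_k<0,\qquad g_{k+1}^Td_k=0. \tag{2.2}$$

Hence $y_k^Td_k>0$. By the Cauchy–Schwarz inequality, the first two terms of (2.1) form a positive semidefinite matrix whose kernel is spanned by $d_k$. The third is positive semidefinite and positive on $d_k$. So $B_{k+1}$ is again symmetric positive definite.

## 3. CONVERGENCE

Put

$$\Delta_k=\Phi(x_k)-\Phi(x^*),\qquad q=1-\frac mL\in(0,1).$$

If the algorithm stops, we extend the sequence by $x_k=x^*$. The line search makes $\Delta_k$ nonincreasing.

**LEMMA 3.1** *If the algorithm generates iterates $x_j,x_{j+1},\dots,x_{j+n}$ with the same label, then $x_{j+n}=x^*$.*

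*Proof.* Let $H$ be the Hessian of the common piece, and consider the subspaces

$$K_k=\{v\in\mathbf R^n:\ B_kv=Hv,\ \ g_k^Tv=0\}.$$

For a step from $x_k$ to $x_{k+1}$ that keeps this label, we show that

$$K_k\subset K_{k+1}\qquad\text{and}\qquad d_k\in K_{k+1}\setminus K_k. \tag{3.1}$$

By (1.1), $y_k=Hd_k$. If $v\in K_k$, then

$$y_k^Tv=d_k^THv=d_k^TB_kv=-\lambda_kg_k^Tv=0.$$

Thus both correction terms in (2.1) annihilate $v$, and $g_{k+1}^Tv=g_k^Tv+y_k^Tv=0$. So $v\in K_{k+1}$.

Next, (2.1) gives $B_{k+1}d_k=y_k=Hd_k$, while $g_{k+1}^Td_k=0$ and $g_k^Td_k\ne0$ by (2.2). This proves (3.1).

The dimension increases at each of the $n$ steps. Therefore $K_{j+n}=\mathbf R^n$, which forces $g_{j+n}=0$. ∎

**LEMMA 3.2** *If $B_k=I$, then $\Delta_{k+1}\le q\Delta_k$.*

*Proof.* The left inequality of (1.2), with $x=x_k$ and $z=x^*$, gives

$$\Delta_k\le\|g_k\|\,\|x_k-x^*\|-\frac m2\|x_k-x^*\|^2\le\frac{\|g_k\|^2}{2m}. \tag{3.2}$$

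Since $s_k=-g_k$, the line search does at least as well as the point $z=x_k-g_k/L$. The right inequality of (1.2) then gives $\Delta_{k+1}\le\Delta_k-\|g_k\|^2/(2L)\le q\Delta_k$. ∎

**THEOREM 3.3** *Apply the algorithm of Section 2 to a strictly convex quadratic spline $\Phi$, from any starting point. Then the iterates converge linearly to the minimizer:*

$$\|x_k-x^*\|\le\sqrt{\frac{2\Delta_1}{mq}}\;q^{k/(2n+2)}\qquad\text{for all }k\ge1. \tag{3.3}$$

*If $x^*$ is nondegenerate, the algorithm reaches $x^*$ in finitely many steps.*

*Proof.* We claim that $\Delta_{j+n+1}\le q\Delta_j$ for every $j$. This is clear if $x_{j+n}=x^*$. Otherwise, Lemma 3.1 shows that the label changes among $x_j,\dots,x_{j+n}$, so $B_k=I$ for some $k$ with $j<k\le j+n$. By Lemma 3.2,

$$\Delta_{j+n+1}\le\Delta_{k+1}\le q\Delta_k\le q\Delta_j.$$

Iterating the claim, and using (1.2) at $x=x^*$, we obtain

$$\frac m2\|x_k-x^*\|^2\le\Delta_k\le q^{\lfloor(k-1)/(n+1)\rfloor}\Delta_1\le q^{k/(n+1)-1}\Delta_1,$$

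which is (3.3).

Now suppose that $x^*$ is nondegenerate and the algorithm never stops. Since $x_k\to x^*$, all iterates from some index $j$ onward have the label $\xi(x^*)$. Lemma 3.1 gives $x_{j+n}=x^*$, a contradiction. ∎

This is the theorem of [16]. The quantitative meaning given there to linear convergence [16, Theorem 3.9] is the estimate

$$\|x_k-x^*\|\le\gamma\left(\Delta_1+\sqrt{\Delta_1}\right)\left(1-\frac{\delta}{(1+\Delta_1)^2}\right)^{k/2}.$$

It follows from (3.3) with $\gamma=\sqrt{2/(mq)}$ and $\delta=1-q^{1/(n+1)}$, both independent of the starting point.

The next result is not needed for the theorem. It shows that the same subspaces give a contraction at every step, with a factor depending only on $L/m$. The underlying fact is the known agreement of BFGS and conjugate gradient directions on a quadratic [12].

**PROPOSITION 3.4** *For the algorithm of Section 2 on a strictly convex quadratic spline, $\Delta_{k+1}\le(1-m^2/L^2)\Delta_k$ for every $k$.*

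*Proof.* Assume $g_k\ne0$. Let $j\le k$ be the index of the latest restart, or $j=1$ if there has been none. Then $B_j=I$ and $x_j,\dots,x_k$ have one label. Define $H$ and $K_j,\dots,K_k$ as in Lemma 3.1.

We show by induction that $v_i:=s_i+g_i$ lies in $K_i$ for $j\le i\le k$. First, $v_j=0$. For $j\le t<i$, the induction hypothesis and (3.1) give $d_t\in K_i$ and $g_t=v_t-d_t/\lambda_t\in K_i$. Consequently

$$y_t^Ts_i=d_t^THs_i=d_t^TB_is_i=-d_t^Tg_i=0.$$

By (2.1) and (2.2), $I-B_i$ is a linear combination of the matrices $g_tg_t^T$ and $y_ty_t^T$ with $j\le t<i$. Hence $v_i=(I-B_i)s_i$ is a combination of these $g_t$, and it lies in $K_i$.

From $v_k\in K_k$ we get $g_k^Ts_k=-\|g_k\|^2$ and $s_k^THv_k=-g_k^Tv_k=0$. Since $g_k=v_k-s_k$,

$$m\|s_k\|^2\le s_k^THs_k\le g_k^THg_k\le L\|g_k\|^2.$$

Minimizing the upper bound in (1.2) along $s_k$ and using (3.2) yields

$$\Delta_k-\Delta_{k+1}\ge\frac{(g_k^Ts_k)^2}{2L\|s_k\|^2}\ge\frac{m\|g_k\|^2}{2L^2}\ge\frac{m^2}{L^2}\Delta_k.\qquad∎$$

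## 4. EXAMPLE PROBLEM REVISITED

Nondegeneracy is assumed in the abstract of [16] and in the proof of its Theorem 3.10, although the displayed statement does not repeat it. Problem (1.5) shows that the assumption cannot be dropped. Put

$$P=\begin{bmatrix}77\\14\end{bmatrix},\qquad Q=\begin{bmatrix}5\\14\end{bmatrix},\qquad \rho=\frac5{77}.$$

The points $P$ and $Q$ lie strictly on opposite sides of the line $2z_1=z_2$, and

$$\nabla\Phi(P)=\begin{bmatrix}14\\0\end{bmatrix},\quad Q-P=\begin{bmatrix}-72\\0\end{bmatrix},\quad \nabla\Phi(Q)=\begin{bmatrix}0\\5/2\end{bmatrix},\quad \rho P-Q=\begin{bmatrix}0\\-144/11\end{bmatrix}.$$

Thus $Q$ lies on the steepest descent ray from $P$, and $\nabla\Phi(Q)$ is orthogonal to that ray. Likewise, $\rho P$ lies on the steepest descent ray from $Q$, and $\nabla\Phi(\rho P)=\rho\nabla\Phi(P)$ is orthogonal to it. Both steps are therefore exact, and both cause a restart. The gradient is positively homogeneous, so $x_1=P$ produces

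$$x_{2i+1}=\rho^iP,\qquad x_{2i+2}=\rho^iQ\qquad(i\ge0).$$

The algorithm never stops.

A perturbation shows why the final $n$ steps in Theorem 3.3 are counted from the time the iterates remain in the piece containing $x^*$, rather than from their first visit as in [16]. Replace $\ell_1$ by $-\varepsilon$, with $\varepsilon>0$. Then $x^*=0$ is nondegenerate and has the same label as $P$. An exact steepest descent step from a nonoptimal point depends continuously on that point and on $\varepsilon$. Hence, for any $N$, the first $N$ iterates still alternate between the pieces when $\varepsilon$ is small enough.

## 5. CONCLUSIONS

On a strictly convex quadratic spline, one dimension count serves two purposes for the restarted BFGS method. It forces frequent steepest descent steps, which give linear convergence, and it ends the iteration near a nondegenerate minimizer.

The argument assumes exact arithmetic and exact line searches, and its rate estimate depends on the restarts. For linear convergence without restarts, a question raised in [16], one may use the trace–determinant analysis of [15, Theorem 4.9].
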